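# Network-by-Network Tight Linear Rates for FedAvg: PL Objectives in the Interpolation Regime

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maralappanavar et al. (2022) proved that Federated Averaging (FedAvg) converges linearly when the model interpolates the data and the global and local losses satisfy the Polyak-Łojasiewicz (PL) inequality. With $T$ local steps, their bounds are $\mathcal O(T^{3/2}\log(1/\epsilon))$ rounds with a server and $\mathcal O(T^{2}\log(1/\epsilon))$ rounds on a graph. We drop the local PL assumption and determine the worst-case round complexity of constant-step FedAvg, up to absolute constants, separately for every positive semidefinite mixing matrix. It is

$$\Theta\Big(\Big(\frac{\kappa}{\gamma}+\kappa^{3/2}\,\Gamma+\frac{\kappa^2}{NbT}\Big)\log\frac1\epsilon\Big).$$

Here $\kappa$ is the condition number, $N$ the number of clients, $b$ the batch size and $\gamma$ the spectral gap. The parameter $\Gamma\le1/\gamma$ is the $\ell_\infty\to\ell_2$ norm of a Green's matrix of the network. It depends on the eigenvectors, and the resulting rate can beat every bound based on the spectral gap by a factor of order $\sqrt\kappa$.

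## 1 INTRODUCTION

In federated learning, clients train one model without pooling their data. FedAvg (McMahan et al., 2017) alternates local SGD steps with averaging, either through a server or among neighbors in a graph. Overparameterized models can fit all clients' samples at once. This interpolation property allows FedAvg to converge linearly with a constant step size, even on heterogeneous data.

For non-convex PL losses, Maralappanavar et al. (2022; 2025) established such a rate. Their guarantees deteriorate as $T$ grows and require a PL inequality at each client. We ask how many rounds FedAvg actually needs on a given network.

**Contributions.**

- Theorem 1 gives a linear rate under the global PL inequality alone. Its round bound stays bounded as $T$ grows, and its noise term has linear speedup in $NbT$. The term $\kappa^{3/2}$ is multiplied by $\Gamma$ in place of $1/\gamma$.
- Theorem 2 shows that a step size larger by a constant factor makes FedAvg stall. This holds for every positive semidefinite mixing matrix and all $T$ and $b$. For $\kappa\gtrsim N^2$ it holds even if every local loss is PL.
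- Corollary 1 combines these into the round complexity, for both the server and the decentralized setting.

**Table 1.** Rounds per constant-factor reduction of the loss under interpolation, with all smoothness constants equal. See Appendix A.3 for details.

| Work | Setting | Losses | Rounds |
|---|---|---|---|
| Maralappanavar et al. (2022) | server | global and local PL | at best $\mathcal O(\kappa^2+(\kappa T)^{3/2})$ |
| Maralappanavar et al. (2022) | graph | global and local PL | $\mathcal O(T^2)$, other parameters hidden |
| Koloskova et al. (2020) | both | each strongly convex | $\tilde{\mathcal O}(\kappa/\gamma)$ |
| Implied by Koloskova et al. (2020) | both | global PL, exact gradients | $\mathcal O(\kappa^{3/2}/\gamma)$ |
| **This work** | both | global PL | $\Theta\big(\kappa/\gamma+\kappa^{3/2}\Gamma+\kappa^2/(NbT)\big)$ |

## 2 PROBLEM, ASSUMPTIONS AND ALGORITHM

The goal is to minimize $\Phi=\frac1N\sum_{k=1}^N\Phi_k$ over $\mathbb R^d$, where $N\ge2$. The loss $\Phi_k$ is the average of the finitely many sample losses $\Phi_{k,j}$ of client $k$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

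**Assumption 1 (smoothness).** Each $\Phi_k$ is $L$-smooth and each $\Phi_{k,j}$ is $l$-smooth.

**Assumption 2 (interpolation and PL).** The sample losses are nonnegative and have a common zero. Moreover, $\|\nabla\Phi(w)\|^2\ge\mu\Phi(w)$ for all $w$. We write $\kappa=L/\mu$.

**Assumption 3 (network).** The mixing matrix $P=(p_{ki})$ is symmetric, entrywise nonnegative and stochastic. With $Q=\frac1N\mathbf 1\mathbf 1^\top$, we have $\lambda:=\|P-Q\|_{op}<1$. We write $\gamma=1-\lambda$.

**Algorithm (FedAvg).** All clients start at $w^0$. In round $r$, client $k$ computes

$$w_k^{r,t+1}=w_k^{r,t}-\frac\eta b\sum_{j\in\mathcal B_k^{r,t}}\nabla\Phi_{k,j}(w_k^{r,t})\quad(0\le t<T),\qquad w_k^{r+1,0}=\sum_ip_{ki}w_i^{r,T}.$$

Each batch consists of $b$ uniform draws from the client's samples, and all draws are independent. The output after $r$ rounds is $\underline w^r=\frac1N\sum_kw_k^{r,0}$. The server setting is $P=Q$.

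**Definition 1.** Let $\alpha=\frac{T-1}{2T}$. The *Green's matrix* $G$ is the symmetric matrix with $G\mathbf 1=0$ and

$$Gv=\Big(\alpha+\frac{|p|}{1-|p|}\Big)v\qquad\text{whenever }Pv=pv,\ v\perp\mathbf 1 .$$

For $P\succeq0$ this means $G=\alpha(I-Q)+\sum_{i\ge1}(P^i-Q)$. We set

$$\Gamma=\max_{s\in\{\pm1\}^N}\frac{\|Gs\|}{\sqrt N},\qquad \mathcal K=\frac1\gamma+\sqrt\kappa\,\Gamma+\frac{\kappa}{NbT}.$$

Always $\Gamma\le\alpha+\lambda/\gamma\le1/\gamma$. A semidefinite program approximates $\Gamma^2$ within a factor $\pi/2$ (Nesterov, 1998).

## 3 MAIN RESULTS

**Theorem 1.** *Let Assumptions 1–3 hold and put $\theta=1+l/(bLT)$. Suppose, with the convention $1/0=\infty$, that*

$$\eta\le\min\Big\{\frac{\gamma}{12\sqrt\theta\,LT},\ \frac1{31\sqrt{\theta\kappa}\,\Gamma LT},\ \frac{Nb}{24\kappa l}\Big\}.\tag{1}$$

*Then, for every $r\geq 0$,*

$$\mathbb E\,\Phi(\underline w^r)\le\Big(1-\frac{\eta\mu}4\Big)^{rT}\Phi(w^0).$$

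When $l=L$, condition (1) amounts to $\eta LT\lesssim1/\mathcal K$. The next theorem shows that this is necessary.

**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. Let $P\succeq0$ satisfy Assumption 3, and let $T,b\ge1$, $l=L$ and $\kappa\ge C$. If $\eta LT\ge C/\mathcal K$, then for every $R$ there are losses satisfying Assumptions 1–2 and a point $w^0$ such that*

$$\mathbb E\,\Phi(\underline w^r)\ge cN^{-2}\,\Phi(w^0)>0\qquad\text{for all }r\le R.$$

*If $\kappa\ge CN^2$, the losses can be chosen so that also $\|\nabla\Phi_k\|^2\ge\mu\Phi_k$ for every $k$.*

Fix $P,T,b,\mu$ and $l=L$. Let $R_\star(\epsilon)$ be the least $R$ for which some constant step size guarantees $\mathbb E\,\Phi(\underline w^R)\le\epsilon\,\Phi(w^0)$ for all losses satisfying Assumptions 1–2, in all dimensions and from all starting points.

**Corollary 1.** *If $P\succeq0$, $\kappa\ge C$ and $\epsilon<cN^{-2}$, then*

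$$R_\star(\epsilon)=\Theta\Big(\Big(\frac\kappa\gamma+\kappa^{3/2}\Gamma+\frac{\kappa^2}{NbT}\Big)\log\frac1\epsilon\Big)$$

*with absolute constants. For $\kappa\ge CN^2$, the same holds when every local loss is required to be $\mu$-PL.*

The condition $P\succeq0$ covers the server and the lazy version $(I+P)/2$ of any mixing matrix. We omit the factor $\log(1/\epsilon)$ in the examples below.

### 3.1 THE SERVER SETTING

Here $\gamma=1$ and $\Gamma\asymp\alpha$. The complexity is $\Theta(\kappa+\kappa^2/(Nb))$ for $T=1$, and $\Theta(\kappa^{3/2}+\kappa^2/(NbT))$ for every $T\ge2$. Thus local steps improve the order of the worst-case complexity only when $Nb\ll\sqrt\kappa$. When $Nb\ge\kappa$, a second local step costs a factor of order $\sqrt\kappa$.

### 3.2 THE DECENTRALIZED SETTING

By convexity, $\Gamma$ is also the maximum over $s\in[-1,1]^N$. On a lazy ring, testing with the cosine eigenvector gives $\Gamma\asymp1/\gamma\asymp N^2$. The parameter $\Gamma$ is much smaller when the slow modes involve few clients.

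For example, let $T\ge2$, let $N$ be even, and take $P=Q+\lambda vv^\top$ with a unit vector $v\perp\mathbf 1$. Then $G=\alpha(I-Q)+\frac\lambda\gamma vv^\top$.

- *Two weakly linked halves*, $v_k=\pm N^{-1/2}$: here $\Gamma=\alpha+\lambda/\gamma$.
- *One weakly linked client*, $v\propto e_1-\mathbf 1/N$: here $\sum_k|v_k|\le2$, so $\Gamma\le\frac12+\frac2{\gamma\sqrt N}$.

These two matrices have the same eigenvalues. For $\gamma=\kappa^{-1/2}$ and $N\ge\kappa$, the first needs $\Theta(\kappa^2)$ rounds. The second needs $\Theta(\kappa^{3/2})$, as with a server.

## A APPENDIX

### A.1 NOTATION

The norm $\|\cdot\|$ without a subscript is Euclidean. For an array $X$ with one row $X_k$ per client, we write $\bar X=\frac1N\sum_kX_k$ and use the *normalized* norms

$$\|X\|_p=\Big(\frac1N\sum_k\|X_k\|^p\Big)^{1/p},\qquad\|X\|_\infty=\max_k\|X_k\|.$$

For $u,v\in\mathbb R^N$ we put $\langle u,v\rangle_N=\frac1N\sum_ku_kv_k$. Inequalities between vectors are entrywise. We fix a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,\frac12]$, $\chi=0$ on $[\frac34,\infty)$ and $|\chi'|\le5$.

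### A.2 CONCLUSION

Three effects limit the step size of FedAvg on interpolating PL problems: slow mixing, client drift and sampling noise. Each one contributes a term of $\mathcal K$, and each can stall the algorithm. The network enters only through $\gamma$ and $\Gamma$.

The lower bounds concern FedAvg with a constant step size and $P\succeq0$. They do not cover step-size schedules or other algorithms. We also leave open whether local PL inequalities can improve the drift term when $\kappa<CN^2$. No attempt was made to optimize constants.

### A.3 RELATED WORK

Bassily et al. (2018) proved linear convergence of centralized SGD under PL and interpolation. Maralappanavar et al. (2022; 2025), the closest work to ours, extended this to FedAvg. Their server proof contracts by $1-\eta\mu/8$ per round. Among other conditions it needs $\eta\lesssim\mu/L^2$ and $\eta^2\lesssim\mu/(LT)^3$, which gives the first row of Table 1. Taheri & Thrampoulidis (2022) obtained a linear rate for decentralized gradient descent without local steps. Wu et al. (2024) allow local steps with exact gradients, but need second-order heterogeneity smaller than $\mu$.

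The strongest benchmark we know follows from Koloskova et al. (2020). Our assumptions imply $\frac1N\sum_k\|\nabla\Phi_k\|^2\le2\kappa\|\nabla\Phi\|^2$. With exact gradients, their non-convex theorem then yields an iterate with half the initial loss within $\mathcal O(\kappa^{3/2}/\gamma)$ rounds. The exponent $3/2$ in the upper bound is therefore implicit in their work. Our additions are the parameter $\Gamma$, the last-iterate stochastic rate, and matching lower bounds on each network.

Vogels et al. (2022), Le Bars et al. (2022) and Takezawa et al. (2026) refine the spectral gap through an effective number of neighbors, neighborhood heterogeneity and the full spectrum, respectively. Versini et al. (2026) study the stationary bias and variance of decentralized SGD. An $\ell_1$ bias term appears in the gradient-tracking lower bound of Alghunaim et al. (2026). To our knowledge, none of these works characterizes the linear rate studied here.

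Among lower bounds, Qin et al. (2024) show that Local SGD can fail for $\eta\ge2/(LT)$, using a local loss that is unbounded below. Bai et al. (2024) prove that decentralized first-order methods need $\Omega(\kappa\gamma^{-1/2}\log(1/\epsilon))$ rounds for PL objectives on worst-case graphs. Novoselov et al. (2026) treat convex federated problems under interpolation.

Several tools below are borrowed. Lemma 1 is the standard self-bounding property (Srebro et al., 2010). The Gaussian argument in Lemma 2 is the one behind the little Grothendieck inequality (Pisier, 2012). Lemma 4 combines Schur's test with geometrically weighted drift sums, as in Koloskova et al. (2020). The lower bounds use the positive part of an eigenvector, as in proofs of Cheeger's inequality, and the comparison principle for monotone maps. They also place noise in fresh coordinates, a familiar device in SGD lower bounds (e.g., Drori & Shamir, 2020).

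### A.4 USEFUL LEMMAS

**Lemma 1.** *If $f\ge0$ is $L$-smooth, then $\|\nabla f(w)\|^2\le2Lf(w)$ and $f(w+z)\le2f(w)+L\|z\|^2$.*

*Proof:* The first claim follows from $0\le f(w-\nabla f(w)/L)\le f(w)-\|\nabla f(w)\|^2/(2L)$. It gives $f(w+z)\le f(w)+\sqrt{2Lf(w)}\,\|z\|+\frac L2\|z\|^2$, and the middle term is at most $f(w)+\frac L2\|z\|^2$. ∎

**Lemma 2.** *For $Y\in\mathbb R^{N\times d}$, we have $\|GY\|_2\le\|Y\|_2/\gamma$ and $\|GY\|_1\le\sqrt{\pi/2}\,\Gamma\|Y\|_2$.*

*Proof:* The eigenvalues of $G$ lie in $[0,1/\gamma]$, which gives the first bound. For $y\in\mathbb R^N$,

$$\|Gy\|_1=\max_{s\in\{\pm1\}^N}\langle Gs,y\rangle_N\le\Gamma\|y\|_2.$$

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^d$. Then $\sqrt{2/\pi}\,\|GY\|_1=\mathbb E\|GY\zeta\|_1\le\Gamma\,\mathbb E\|Y\zeta\|_2\le\Gamma\|Y\|_2$. ∎

### A.5 PROOF OF THEOREM 1

The bias of the averaged gradient depends on the drift only through its $\ell_1$ norm, while the loss controls the gradients in $\ell_2$. The parameter $\Gamma$ connects these two norms.

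Index the steps by $n=rT+t$ with $0\le t<T$. Let $\bar w^n$ be the average iterate, and let $Z^n$ have rows $w_k^n-\bar w^n$. Write the array of stochastic gradients as $F^n+\Xi^n$, where $F_k^n=\nabla\Phi_k(w_k^n)$. Put

$$A_n=\mathbb E\,\Phi(\bar w^n),\qquad B_n=\frac1N\sum_k\mathbb E\,\Phi_k(w_k^n).$$

Given the past, the rows of $\Xi^n$ are centered and independent. Hence Lemma 1 gives

$$\mathbb E\|F^n\|_2^2\le2LB_n,\qquad\mathbb E\|\Xi^n\|_2^2\le\frac{2l}bB_n,\qquad\mathbb E\|\bar\Xi^n\|^2\le\frac{2l}{Nb}B_n.\tag{2}$$

Let $h=\eta LT$ and $q=(1-\eta\mu/4)^{-1}$. We may assume $\Phi\not\equiv0$, so that $\mu\le2L$ by Lemma 1. Then (1) gives $\eta L\le1$ and $q^T\le(1-\gamma/24)^{-1}\le1+\gamma/2$. Fix a horizon $M$, and set $S_A=\sum_{n<M}q^nA_n$ and $S_B=\sum_{n<M}q^nB_n$.

#### A.5.1 USEFUL LEMMAS TO PROVE THEOREM 1

**Lemma 3.** *The loss at the average iterate satisfies*

$$A_{n+1}\le\Big(1-\frac{\eta\mu}2\Big)A_n+\frac{\eta L^2}2\,\mathbb E\|Z^n\|_1^2+\frac{\eta^2Ll}{Nb}B_n.$$

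*Proof:* Mixing preserves the average, so $\bar w^{n+1}=\bar w^n-\eta(\bar F^n+\bar\Xi^n)$. Smoothness, the identity $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$ and $\eta L\le1$ give

$$A_{n+1}\le A_n-\frac\eta2\mathbb E\|\nabla\Phi(\bar w^n)\|^2+\frac\eta2\mathbb E\|\nabla\Phi(\bar w^n)-\bar F^n\|^2+\frac{\eta^2L}2\mathbb E\|\bar\Xi^n\|^2.$$

Now use the PL inequality, the bound $\|\nabla\Phi(\bar w^n)-\bar F^n\|\le L\|Z^n\|_1$, and (2). ∎

Next we factor the drift through $G$.

**Lemma 4.** *There are random arrays $Y^n$ with $Z^n=GY^n$ and*

$$\sum_{n<M}q^n\,\mathbb E\|Y^n\|_2^2\le\frac{48\theta h^2}LS_B.$$

*Proof:* Since $Z^0=0$, unrolling the algorithm gives

$$Z^n=-\eta\sum_{\tau<n}P^{\lfloor n/T\rfloor-\lfloor\tau/T\rfloor}(I-Q)(F^\tau+\Xi^\tau).\tag{3}$$

Take an eigenbasis of $P$ on $\mathbf 1^\perp$, orthonormal for $\langle\cdot,\cdot\rangle_N$, and fix one of its vectors. Let $p\le\lambda$ be the modulus of its eigenvalue, and let $\omega=\alpha+p/(1-p)$. Denote by $z^n,f^n,\xi^n\in\mathbb R^d$ the coefficients of $Z^n,F^n,\Xi^n$ along this vector. For $\tau<n$ put $K_{n\tau}=p^{\lfloor n/T\rfloor-\lfloor\tau/T\rfloor}$, with $0^0=1$.

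In each row or column of $K$, the exponent $0$ occurs at most $T-1=2\alpha T$ times, and each exponent $i\ge1$ occurs at most $T$ times. At exponent $i$ we have $n-\tau\le(i+1)T$. Also, $q^T\le\frac32$ and $1-pq^T\ge(1-p)/2$. Finally, $2\alpha\le8\alpha^2$, because $\alpha=0$ or $\alpha\ge\frac14$. Summing geometric series yields

$$\sum_{\tau<n}K_{n\tau}\le2T\omega,\qquad\sum_{n>\tau}q^{n-\tau}K_{n\tau}\le\frac{3T}2\Big(2\alpha+\frac{3p}{1-p}\Big)\le\frac92T\omega,$$

$$\sum_{n>\tau}q^{n-\tau}K_{n\tau}^2\le\frac{3T}2\Big(2\alpha+\frac{3p^2}{1-p}\Big)\le12T\omega^2.$$

Apply Cauchy–Schwarz to the $f^\tau$ and martingale orthogonality to the $\xi^\tau$. This gives

$$\mathbb E\|z^n\|^2\le2\eta^2\sum_{\tau<n}\Big(2T\omega K_{n\tau}\,\mathbb E\|f^\tau\|^2+K_{n\tau}^2\,\mathbb E\|\xi^\tau\|^2\Big).$$

Consequently,

$$\sum_{n<M}q^n\,\mathbb E\|z^n\|^2\le\eta^2T^2\omega^2\sum_{\tau<M}q^\tau\Big(18\,\mathbb E\|f^\tau\|^2+\frac{24}T\mathbb E\|\xi^\tau\|^2\Big).$$

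Let $Y^n$ have mean zero and coefficients $z^n/\omega$. If $\omega=0$, then $z^n=0$ and we take the coefficient to be $0$. Sum over the basis and use (2). ∎

#### A.5.2 COMPLETING THE PROOF OF THEOREM 1

By Lemma 1, $B_n\le2A_n+L\,\mathbb E\|Z^n\|_2^2$. Lemmas 2 and 4 and the first condition in (1) give

$$S_B\le2S_A+\frac{48\theta h^2}{\gamma^2}S_B\le2S_A+\frac13S_B.$$

Thus $S_B\le3S_A$. The $\ell_1$ bound of Lemma 2 now gives

$$\sum_{n<M}q^n\,\mathbb E\|Z^n\|_1^2\le\frac{227\,\theta h^2\Gamma^2}LS_A.$$

Multiply Lemma 3 by $q^n$ and sum over $n<M$:

$$q^{-1}\big(S_A-A_0+q^MA_M\big)\le\Big(1-\frac{\eta\mu}2+114\,\eta L\theta h^2\Gamma^2+\frac{3\eta^2Ll}{Nb}\Big)S_A.$$

By the other two conditions in (1), each of the last two terms in the parentheses is at most $\eta\mu/8$. The right side is therefore at most $q^{-1}S_A$, so $q^MA_M\le A_0$. Take $M=rT$. ∎

### A.6 PROOF OF THEOREM 2

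From now on $P\succeq0$. We build one instance for each term of $\mathcal K$. Lemma 5 treats slow mixing, Lemmas 6–8 treat client drift, and Lemma 9 treats noise. In Lemmas 5–8 each client has a single sample, so the algorithm is deterministic.

The instances have smoothness of order one and are rescaled in Section A.7. We write $H\ge1$ for an absolute constant that bounds the smoothness constants of all the functions constructed below.

#### A.6.1 USEFUL LEMMAS TO PROVE THEOREM 2

**Lemma 5.** *Let $\eta\le1$ and $\eta T\ge4H\gamma$. There are nonnegative $1$-smooth losses on $\mathbb R^2$, vanishing at $0$, and a point $w^0$ such that $\Phi(\underline w^r)\ge\Phi(w^0)/(4N^2)>0$ for all $r$. The functions $\Phi$ and $\Phi_k$ are all PL with an absolute constant.*

*Proof:* We first find $u\ge0$ with $\max_ku_k=1$, supported on a set $S$ of at most $N/2$ clients, such that

$$Pu\ge\lambda'u,\qquad\lambda'=\max\{\lambda,1/3\}.$$

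If $\lambda\ge1/3$, take an eigenvector $v\perp\mathbf 1$ for $\lambda$. Choose its sign so that it has at most $N/2$ positive entries. Its positive part satisfies $Pv_+\ge(Pv)_+=\lambda v_+$.

If $\lambda<1/3$, take a nonnegative Perron vector of a principal submatrix of order $\lfloor N/2\rfloor$, and extend it by zeros. Since $P\succeq Q$, its eigenvalue is at least $\lfloor N/2\rfloor/N\ge1/3$. In both cases we normalize the vector, and $1/\lambda'\le1+3\gamma$.

Let $\Theta$ rotate each circle of radius $\varrho$ about $(0,5)$ counterclockwise by the angle $\frac\pi2\chi(\varrho^2-25)$. This is a smooth diffeomorphism with $\Theta(0)=(5,5)$. It is the identity outside a compact set and near the ray $\{(x,0):x\ge1\}$.

Put $\Psi=\frac12(\Theta_1-5)^2$, where $\Theta_1$ is the first coordinate. Then $\Psi(0)=0$ and $\Psi$ is $H$-smooth. It is PL with an absolute constant, because $\|\nabla\Theta_1\|$ is bounded away from zero. On the ray, $\nabla\Psi(x,0)=(x-5,0)$. Define

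$$\Phi_k(w)=\frac{u_k^2}{2H}\Psi(w/u_k)\quad(k\in S),\qquad\Phi_k(w)=\frac12\|w\|^2\quad(k\notin S).$$

These losses are $1$-smooth and PL with an absolute constant. Also $\nabla^2\Phi\succeq(\frac12-\frac14)I$, so $\Phi$ is strongly convex and hence PL.

Start at $w^0=(1,0)$. Suppose a round begins at points $(x_k,0)$ with $x\ge u$. Clients outside $S$ keep $x_k\ge0$. Clients in $S$ iterate $x_k\mapsto x_k-\frac\eta{2H}(x_k-5u_k)$. They keep $x_k\ge u_k$ and finish with

$$x_k\ge(5-4e^{-2\gamma})u_k\ge(1+3\gamma)u_k.$$

All second coordinates remain zero, and after mixing $x\ge u$ again. Hence $\Phi(\underline w^r)\ge\frac18\|\underline w^r\|^2\ge1/(8N^2)$, while $\Phi(w^0)\le\frac12$. ∎

For the drift term, we construct a periodic orbit of FedAvg for affine local gradients $a_k+s_kz$. The average of these gradients is a positive constant of order $\eta T\Gamma$, yet the orbit makes no progress.

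**Lemma 6.** *Let $\Gamma>0$ and $h:=\eta T\le\gamma/8$. There are $a,s,\rho,z^0,\dots,z^T\in\mathbb R^N$ such that*

1. *$z_k^{t+1}=z_k^t-\eta(a_k+s_kz_k^t)$ for $t<T$, and $Pz^T=z^0$;*
2. *$\bar s=0$, $\|s\|_\infty\le1$ and $\bar a\ge h\Gamma/32$;*
3. *$|a_k|\le\rho_k-1$, $|z_k^t|\le\rho_k$, $\|\rho\|_2\le2$ and $\|\rho\|_\infty\le7/(\gamma\Gamma)$.*

*Proof:* Let $s^*$ attain the maximum in Definition 1, and put $s=(I-Q)s^*/2$. Then $\bar s=0$, $\|s\|_\infty\le1$ and $\alpha\|s\|_2\le\|Gs\|_2=\Gamma/2$.

To control maximum norms, we replace $G$ by a damped version. Set

$$J=\sum_{i\ge0}(\lambda P)^i,\qquad\tilde G=\big(\alpha I+(1-\alpha)P\big)J.$$

Both matrices have operator norm at most $1/\gamma$ for $\|\cdot\|_2$ and for $\|\cdot\|_\infty$. For $p\in[0,\lambda]$ we have $1-p\le1-\lambda p\le2(1-p)$. So, on $\mathbf 1^\perp$, each eigenvalue of $\tilde G$ is at least half the corresponding eigenvalue of $G$. In particular $\|\tilde Gs\|_2\ge\Gamma/4$. Define

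$$f=\frac{\tilde Gs}{4\|\tilde Gs\|_2},\qquad z^T=-hJf,\qquad z^0=Pz^T,\qquad g=\frac{z^0-z^T}h=(I-P)Jf.$$

Then $\|f\|_2=\frac14$, $\|f\|_\infty\le1/(\gamma\Gamma)$, $\bar g=0$ and $\|g\|_2\le\frac14$. Since $(I-P)J=I-\gamma PJ$, also $\|g\|_\infty\le2\|f\|_\infty$.

Let $\sigma_k^t=\sum_{0\le i<t}(1-\eta s_k)^i$, and set

$$z_k^t=z_k^0-hg_k\frac{\sigma_k^t}{\sigma_k^T},\qquad a_k=\frac{Tg_k}{\sigma_k^T}-s_kz_k^0.$$

Then $a_k+s_kz_k^t=Tg_k(1-\eta s_k)^t/\sigma_k^T$, which proves item 1. Averaging this identity over $t<T$ gives

$$a_k=g_k-s_kz_k^0+h\alpha_ks_kg_k,\qquad\alpha_k:=\frac1T\sum_{t<T}\frac{\sigma_k^t}{\sigma_k^T}.$$

Any two summands of $\sigma_k^T$ have ratio in $[1-h,(1-h)^{-1}]$. Since $\frac1T\sum_{t<T}t/T=\alpha$, it follows that $|\alpha_k-\alpha|\le2h\alpha$. Using $-z^0+h\alpha g=h\tilde Gf$, we obtain

$$\bar a\ge h\langle\tilde Gs,f\rangle_N-2h^2\alpha\|s\|_2\|g\|_2\ge\frac{h\Gamma}{16}-\frac{h^2\Gamma}4\ge\frac{h\Gamma}{32}.$$

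This proves item 2.

Finally, let $\rho_k=1+2|g_k|+|z_k^0|+|z_k^T|$. We have $\sigma_k^T\ge T/2$, and $z_k^t$ lies between $z_k^0$ and $z_k^T$. Moreover, $\|z^0\|_p\le\|z^T\|_p\le\|f\|_p$ for $p\in\{2,\infty\}$. These facts and $\gamma\Gamma\le1$ give item 3. ∎

The next lemma turns the affine gradients into nonnegative interpolating losses with a PL average. Each client needs its own length scale $\rho_k$, because $g$ may be concentrated on a few clients.

**Lemma 7.** *Suppose $\bar s=0$, $\|s\|_\infty\le1$, $\|\rho\|_2\le2$, $\max\{1,|a_k|\}\le\rho_k\le D/100$ and $\bar a\ge1/D$. There are $4$-smooth functions $\phi_k\ge0$ on $\mathbb R$ with $\phi_k(0)=0$ such that*

1. *$\phi_k'(D+z)\le a_k+s_kz$ for $|z|\le\rho_k$, and $\phi_k'(1.1D)\ge0$;*
2. *their average satisfies $x\bar\phi'(x)\ge x^2/(2D^2)$ and $\bar\phi(x)\le5000x^2/D^2$ for all $x$.*

*Proof:* Write $z=x-D$ and $\nu(z)=\frac1N\sum_k(3\rho_k-|z|)_+$. Define

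$$V_k=\max\{a_k+s_kz,\ |z|-3\rho_k\},\qquad U_k=(25\rho_k-|z|)_++2\nu(z)+\frac x{D^2}.$$

Let $\phi_k(0)=0$ and $\phi_k'=\min\{U_k,V_k\}$. This derivative is $4$-Lipschitz. For $|z|\le\rho_k$ we have $V_k=a_k+s_kz$. For $x\ge0$ we have $U_k\ge0$, so

$$\phi_k'(x)\ge-(3\rho_k-|z|)_+.\tag{4}$$

These two facts give item 1.

*Nonnegativity.* For $x\le3D/4$ we have $|z|\ge25\|\rho\|_\infty$, and hence $\phi_k'(x)=x/D^2$. By (4), on $x\ge0$ the negative part of $\phi_k'$ is supported in $|z|\le3\rho_k$ and has integral at most $9\rho_k^2$. On the preceding interval $-25\rho_k\le z\le-3\rho_k$,

$$\phi_k'\ge\min\{|z|-3\rho_k,\ 25\rho_k-|z|\},$$

and the right side has integral $121\rho_k^2$. Therefore $\phi_k\ge0$.

*Lower bound on the average slope.* The case $x\le0$ is settled above. If $|z|\le12$, then $V_k\le\rho_k+12\le25\rho_k-12\le U_k$. Hence $\bar\phi'=\bar V\ge\bar a\ge x/(2D^2)$.

Now let $|z|\ge12$ and $x\ge0$. The inequality $(u-|z|)_+\le u^2/(4|z|)$ gives $2\nu(z)\le18/|z|\le|z|/8$. Also $x/D^2\le|z|/8$, because $D\ge100$. At least half the clients have $\rho_k\le3$. For them $V_k\ge|z|/4$, so $\phi_k'\ge2\nu(z)+x/D^2$. By (4), the remaining clients contribute at least $-\nu(z)$ to the average. Thus $\bar\phi'\ge x/(2D^2)$.

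*Upper bound on the average loss.* For $x\le3D/4$ we have $\bar\phi=x^2/(2D^2)$. For larger $x$, integrating $\bar U$ gives

$$\bar\phi(x)\le\frac{x^2}{2D^2}+643\|\rho\|_2^2\le\frac{5000x^2}{D^2}.\qquad∎$$

Because the updates preserve order, the periodic orbit acts as a barrier.

**Lemma 8.** *Let $\Gamma>0$, $h:=\eta T\le\gamma/8$ and $D\ge4\cdot10^7/(h\Gamma)$. There are nonnegative $H$-smooth losses vanishing at $0$, and a point $w^0$, such that $\Phi$ is PL with constant $10^{-5}D^{-2}$ and $\Phi(\underline w^r)\ge10^{-5}\Phi(w^0)>0$ for all $r$. If $D\ge10^3N$, every $\Phi_k$ can also be made PL with this constant.*

*Proof:* Take the vectors of Lemma 6 and let $\delta=h\Gamma/64\le1$. The hypotheses of Lemma 7 hold with $a_k-\delta$ in place of $a_k$. The resulting functions satisfy

$$\phi_k'(D+z_k^t)\le a_k+s_kz_k^t-\delta.\tag{5}$$

*Step 1: a one-dimensional instance.* Take $\Phi_k=\phi_k$ and $w^0=1.1D$. By Lemma 7, $\bar\phi$ is PL with constant $1/(20000D^2)$. We claim that the iterates satisfy

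$$D+z_k^t\le x_k^{r,t}\le1.1D.\tag{6}$$

This holds initially. The map $x\mapsto x-\eta\phi_k'(x)$ is nondecreasing, since $\eta\le1/8$. By (5), it sends $D+z_k^t$ to at least $D+z_k^{t+1}$. It sends $1.1D$ to at most $1.1D$. Mixing also preserves (6), because $P$ is nonnegative and stochastic and $Pz^T=z^0$. This proves the claim.

All iterates are therefore at least $0.99D$. Since $\bar\phi(x)\ge x^2/(4D^2)$, the loss stays above $0.2$. The initial loss is at most $6050$.

*Step 2: making the local losses PL.* Suppose $D\ge10^3N$ and put $m=10^5/D^2$. Then

$$N^2m\le0.1,\qquad5mD\le\delta,\qquad\bar\phi\le mx^2/20,\qquad\phi_k\le Nmx^2/20.$$

Choose numbers $\beta_k$ with $1\le|\beta_k|\le2$ and $\sum_k\beta_k=0$. On $\mathbb R^2$, write $v=\sqrt N\,y$ and define

$$\Phi_k(x,y)=\phi_k(x)\,\chi\Big(\frac v{\beta_kx}\Big)+\frac m2(v-\beta_kx)^2,$$

where the first term is $0$ at $x=0$.

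*Smoothness.* The derivatives of order $i\in\{1,2\}$ of the cutoff factor in $(x,v)$ are $\mathcal O(|x|^{-i})$, since they vanish unless $|v|\le2|x|$. By Lemma 1, $|\phi_k'|\le\sqrt{Nm}\,|x|$. So, off the line $x=0$, the weak second derivatives of $\Phi_k$ in $(x,y)$ are $\mathcal O(1+N\sqrt m+N^2m)=\mathcal O(1)$. The first term and its gradient tend to zero uniformly as $x\to0$. Hence $\Phi_k$ is $H$-smooth on $\mathbb R^2$.

*Local PL.* Where $\chi'\ne0$, the two terms of $\partial_v\Phi_k$ have the sign of $-\beta_kx$ or vanish. Thus $\|\nabla\Phi_k\|^2\ge Nm^2(v-\beta_kx)^2$ everywhere. Where $\chi\ne0$, we have $(v-\beta_kx)^2\ge x^2/16$. Hence $\Phi_k\le2Nm(v-\beta_kx)^2$ everywhere, and $\Phi_k$ is PL with constant $m/2$.

*Global PL.* The quadratic terms average to $\frac m2(v^2+\|\beta\|_2^2x^2)$, so $\Phi\le3m(x^2+v^2)$. If $|v|\le|x|/2$, all cutoffs equal $1$ and $|\partial_x\Phi|\ge m|x|$. Otherwise, the cutoff terms contribute at most $m|x|/4$ in absolute value to $\partial_v\Phi$, and so $|\partial_v\Phi|\ge m|v|/2$. In both cases $\|\nabla\Phi\|^2\ge m^2(x^2+v^2)/20\ge m\Phi/60$.

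*Dynamics.* Start at $(1.1D,0)$. We prove by induction that (6) holds and $|v_k|\le D/4$. In this region the cutoffs equal $1$, and a local step is

$$x_k\leftarrow x_k-\eta\big[\phi_k'(x_k)+m\beta_k(\beta_kx_k-v_k)\big],\qquad v_k\leftarrow v_k-\eta Nm(v_k-\beta_kx_k).$$

For fixed $v_k$, the first map is nondecreasing in $x_k$. The added term in the bracket lies in $[0,5mD]\subset[0,\delta]$ throughout the region. By (5), the argument of Step 1 again preserves (6).

The average $\bar v$ is replaced by a convex combination of itself and $\frac1N\sum_k\beta_k(x_k-D)$. Hence $|\bar v|\le D/5$. Each local increment of $v_k$ has size at most $3\eta NmD$, so (3) gives

$$\|v-\bar v\mathbf 1\|_\infty\le\sqrt N\,\|v-\bar v\mathbf 1\|_2\le\sqrt N\cdot\frac T\gamma\cdot3\eta NmD\le\frac D{20}.$$

This closes the induction. Finally, $\Phi(\underline w^r)\ge\frac m2(0.99D)^2\ge\Phi(w^0)/10$. ∎

The last instance uses identical data at all clients.

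**Lemma 9.** *Let $\delta>0$ and $288Nb\delta^2\le\eta\le1$. For every $R$ there are nonnegative $H$-smooth sample losses vanishing at $0$, and a point $w^0$, with the following properties. All $\Phi_k$ equal $\Phi$, which is PL with constant $\frac49\delta^2$. Moreover, $\mathbb E\,\Phi(\underline w^r)\ge\Phi(w^0)/4>0$ for $r\le R$.*

*Proof:* Let $M=(NbTR)^2$ and $w=(x,y)$ with $y=(y_0,\dots,y_M)$. Put $x_0=1/\delta$ and

$$F=\frac12\delta^2x^2+\frac12\|y\|^2,\qquad E=-\delta^2\sin\Big(\frac{x-x_0}\delta\Big)\Big[1-\chi\Big(\frac{\|y\|}{8\delta}\Big)\Big].$$

Each client holds the $2M$ samples

$$\Phi_{j,\pm}=F+E\pm\tfrac12\delta xy_j,\qquad1\le j\le M.$$

Their Hessians are bounded by an absolute constant, and $\Phi=F+E$.

The function $E$ vanishes for $\|y\|\le4\delta$. Everywhere, $|E|\le\delta^2$ and $\|\nabla E\|\le2\delta$. Hence $|E|\le F/8$ and $\|\nabla E\|\le\|\nabla F\|/2$. Since $|\frac12\delta xy_j|\le F/2$, the samples are nonnegative. Also,

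$$\|\nabla\Phi\|^2\ge\tfrac14\|\nabla F\|^2\ge\tfrac12\delta^2F\ge\tfrac49\delta^2\Phi.$$

Start at $w^0=(x_0,e_0)$, where $\Phi=1$. With probability at least $\frac12$, all indices $j$ drawn in the first $R$ rounds are distinct. On this event, we show by induction that every client has $x=x_0$ and $\|y\|\ge6\delta$.

At such a point, a newly drawn index has $y_j=0$. The sample gradient is therefore $(0,\ y\pm\frac12e_j)$. So $x$ does not move, and

$$y\leftarrow(1-\eta)y-\frac\eta{2b}\sum_{j\in\mathcal B}\pm e_j.$$

Consider the iterate of client $k$ at step $n$. An index drawn by client $i$ at step $\tau<n$ has a coefficient of modulus $\frac\eta{2b}(1-\eta)^{n-1-\tau}\Pi_{ki}$, where $\Pi=P^{\lfloor n/T\rfloor-\lfloor\tau/T\rfloor}$. Since $\sum_i\Pi_{ki}^2\ge1/N$,

$$\|y\|^2\ge(1-\eta)^{2n}+\frac{\eta^2}{4Nb}\sum_{i<n}(1-\eta)^{2i}\ge\frac\eta{8Nb}\ge36\delta^2.$$

This closes the induction. On the event, the average iterate has $x=x_0$, so its loss is at least $\frac12$. ∎

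### A.7 COMPLETING THE PROOF OF THEOREM 2

If $\eta>2/L$, FedAvg diverges when every loss is $\frac L2x^2$. So let $\eta\le2/L$. Running FedAvg with step $\eta$ on losses multiplied by $L_0$ is the same as running it with step $\eta L_0$ on the original losses. The multiplication scales smoothness and PL constants by $L_0$.

*Case 1: $\eta LT\ge8H\gamma$.* Use Lemma 5 with $L_0=L/2$. The global and local PL constants are at least an absolute multiple of $L$. They exceed $\mu$ when $C$ is large.

Otherwise, put $L_0=L/(64H)$, so that $\eta L_0T\le\gamma/8$. Take $C\ge24H$. Since $\eta LT\mathcal K\ge C$ and $\eta LT/\gamma<C/3$, one of the following two cases holds.

*Case 2: $\eta LT\sqrt\kappa\,\Gamma\ge C/3$.* Use Lemma 8 with $D^2=10^{-5}\kappa/(64H)$. For large $C$, its hypothesis $D\ge4\cdot10^7/(\eta L_0T\Gamma)$ holds. The rescaled losses are $L$-smooth, and the PL constant is $\mu$. If $\kappa\ge CN^2$ with $C$ large, then $D\ge10^3N$, so the local losses can be made $\mu$-PL.

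*Case 3: $\eta L\kappa/(Nb)\ge C/3$.* Use Lemma 9 with $\delta^2=144H/\kappa$. For large $C$, we have $288Nb\delta^2\le\eta L_0\le1$. The rescaled samples are $L$-smooth, and the global and local losses are $\mu$-PL.

In every case the conclusion holds with $c=10^{-5}$. ∎

#### A.7.1 PROOF OF COROLLARY 1

For the upper bound, take equality in (1). Since $\theta\le2$, Theorem 1 gives

$$R_\star(\epsilon)\le\Big\lceil\frac4{\eta\mu T}\log\frac1\epsilon\Big\rceil=\mathcal O\Big(\kappa\mathcal K\log\frac1\epsilon\Big).$$

For the lower bound, suppose a step size $\eta$ achieves accuracy $\epsilon<cN^{-2}$ after $R$ rounds on all instances. Then $\eta\le2/L$, and Theorem 2 forces $\eta LT<C/\mathcal K$.

Now let every loss be $\frac\mu4x^2$, which is $L$-smooth and $\mu$-PL, and start at $w^0=1$. Since $\eta\mu\le1$,

$$\epsilon\ge(1-\eta\mu/2)^{2RT}\ge e^{-2\eta\mu RT}.$$

Hence $R\ge\frac{\kappa\mathcal K}{2C}\log\frac1\epsilon$. When $\kappa\ge CN^2$, all instances used here have $\mu$-PL local losses, which proves the last assertion. ∎
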